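# A Short Proof of the Regret Bound for One-Pass Multi-View Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The One-Pass Multi-View (OPMV) algorithm of Zhu, Gao and Zhou trains two linear classifiers on a stream, coupling them by a constraint that changes with each example. Its $O(\sqrt T)$ regret bound was derived in the manner of online ADMM. This paper obtains the bound by squaring one update equation and summing, with no auxiliary lemma. The published constant needs a correction: $B_1+B_2$ must be replaced by $B_1^2+B_2^2$, as a one-dimensional hinge-loss example shows. We prove the corrected theorem under the original assumptions and parameters, against every bounded comparator, and without the lower-order term. The result implies the printed inequality for every pair $(B_1,B_2)$ for which that inequality is valid for convex losses.

**Keywords:** Multi-view learning; one-pass; regret; gradient descent with errors.

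## 1. Introduction

Streaming data often come with several descriptions, such as the images and sound of a video, or a document and its translation. A learner would like to exploit the agreement between these views while reading each example only once.

Zhu, Gao and Zhou (2015) designed OPMV for this task. Let $B_0$, $B_1$ and $B_2$ bound the norms of the instances, classifiers and subgradients. Their main result, Theorem 2, states that with learning rate $\eta=T^{-1/2}$ and penalty $\rho=T^{-3/2}$, the regret over $T$ rounds is at most

$$(B_1+B_2+4B_0^2B_1^2)\,T^{1/2}+4B_0B_1^2/T. \tag{1}$$

Their proof establishes a three-point lemma for proximal steps and combines it with Young's inequality in each view. It then adds the two views, regroups the coupling terms into two sums, and estimates those sums.

In this paper we work directly with the linear equation that defines an update. It describes a gradient step with a small error, and everything contributed by the other view and by the dual variable lies in that error. Squaring the equation and summing gives the bound

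$$(B_1^2+B_2^2+4B_0^2B_1^2)\,T^{1/2}. \tag{2}$$

The three-point lemma, Young's inequality and the regrouping all become unnecessary.

The squares in (2) cannot be avoided, because **the bound (1) is false as printed**. At the end of the original proof, squared norms are estimated by $B_1$ and $B_2$, although the assumptions bound the norms themselves. Section 6 gives a counterexample and shows that $B_1^2+B_2^2$ is the smallest possible replacement for $B_1+B_2$. The proof of the regret bound, in Section 5, does not depend on that section.

## 2. Related Work

Online ADMM was introduced by Wang and Banerjee (2012), and a stochastic version with linearized losses was analyzed by Ouyang et al. (2013). Both treat a fixed linear constraint, and the latter uses the three-point lemma and Young's inequality. Zhu et al. (2015) gave an analysis of this type for constraints that vary with the data. Theirs is the closest proof to ours and the simplest earlier proof of the OPMV bound known to us. We keep their observation that the dual variable grows at most linearly. Later work, such as Zhu and Miao (2019), modifies the algorithm for semi-supervised data; those variants are not examined here.

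Telescoping squared distances is the classical way to analyze gradient steps, used for regret by Zinkevich (2003). Its tolerance of gradient errors is also well known (Nedić and Bertsekas, 2010; Dixit et al., 2018). Valls et al. (2019) likewise bound the regret of a primal-dual method by the usual terms plus a multiplier term. We claim no novelty for this technique. Our point is that it applies directly to OPMV and proves the whole theorem.

The tightness of gradient descent bounds has been studied as well. The calculation with $\pm1$ gradients in Proposition 3 is standard; see McMahan and Abernethy (2013). Exact constant-step regret for the projected method is treated in the preprint arXiv:2612.44646.

## 3. Preliminaries

The learner receives $T$ examples $(\mathbf x_t^1,\mathbf x_t^2;y_t)$, $t=0,\dots,T-1$. Each view lies in a Euclidean space, and $y_t\in\{+1,-1\}$. The objective of view $i\in\{1,2\}$ in round $t$ is

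$$f_t^i(\mathbf w)=\ell(\langle\mathbf w,\mathbf x_t^i\rangle,y_t)+\lambda\|\mathbf w\|^2,$$

where $\lambda>0$ and $\ell$ is convex in its first argument. Zhu et al. write $\phi_t$ and $\psi_t$ for $f_t^1$ and $f_t^2$. Our upper bound uses only the convexity of these functions, so any convex regularizer is allowed.

The regret of classifiers $\mathbf w_t^i$ against a pair $\mathbf w_*=(\mathbf w_*^1,\mathbf w_*^2)$ is

$$R_T(\mathbf w_*)=\sum_{i=1}^2\sum_{t=0}^{T-1}\big(f_t^i(\mathbf w_t^i)-f_t^i(\mathbf w_*^i)\big).$$

We number the rounds from $0$, as in the original algorithm and proof; the original theorem statement numbers them from $1$. That theorem takes $\mathbf w_*$ to minimize the total objective over the sign-consistent pairs

$$\mathcal R=\{\mathbf w_*:\ \operatorname{sign}\langle\mathbf w_*^1,\mathbf x_t^1\rangle=\operatorname{sign}\langle\mathbf w_*^2,\mathbf x_t^2\rangle\text{ for all }t\}.$$

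## 4. One-Pass Multi-View Framework

We recall the algorithm of Zhu et al., in notation that treats the two views alike.

**Algorithm 1 (OPMV).** Fix $\eta,\rho>0$, and set $\mathbf w_0^1=\mathbf 0$, $\mathbf w_0^2=\mathbf 0$ and $\alpha_0=0$. In round $t$, take subgradients $\mathbf g_t^i\in\partial f_t^i(\mathbf w_t^i)$. For $i=1$ and then $i=2$, compute

$$\mathbf w_{t+1}^i=\arg\min_{\mathbf w}\ \langle\mathbf g_t^i,\mathbf w\rangle+\frac1{2\eta}\|\mathbf w-\mathbf w_t^i\|^2+\frac\rho2\big(\langle\mathbf w,\mathbf x_t^i\rangle-c_t^i\big)^2, \tag{3}$$

with targets

$$c_t^1=\langle\mathbf w_t^2,\mathbf x_t^2\rangle-\alpha_t,\qquad c_t^2=\langle\mathbf w_{t+1}^1,\mathbf x_t^1\rangle+\alpha_t.$$

Finish the round by setting

$$\alpha_{t+1}=\alpha_t+\langle\mathbf w_{t+1}^1,\mathbf x_t^1\rangle-\langle\mathbf w_{t+1}^2,\mathbf x_t^2\rangle.$$

The solution of (3) is $\eta\mathbf v_t^i-\beta_t^i\mathbf x_t^i$, where

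$$\mathbf v_t^i=\mathbf w_t^i/\eta-\mathbf g_t^i+\rho c_t^i\mathbf x_t^i,\qquad \beta_t^i=\frac{\rho\eta^2\langle\mathbf x_t^i,\mathbf v_t^i\rangle}{1+\rho\eta\|\mathbf x_t^i\|^2}.$$

Eqns. (6) and (9) of Zhu et al. misprint $\beta_t^i\mathbf x_t^i$ as $\beta_t^i\mathbf w_t^i$. Their derivation and their proof both use the minimizer (3), as we do.

## 5. Theoretical Study

We use the assumptions of Zhu et al., for both views and throughout the run.

**Assumption 1** $\|\mathbf x_t^i\|\le B_0$.

**Assumption 2** $\|\mathbf w_t^i\|\le B_1$ and $\|\mathbf w_*^i\|\le B_1$.

**Assumption 3** $\|\mathbf g_t^i\|\le B_2$.

**Theorem 1** *Under Assumptions 1–3, whether or not $\mathbf w_*$ belongs to $\mathcal R$, Algorithm 1 satisfies*

$$R_T(\mathbf w_*)\le B_1^2/\eta+\eta TB_2^2+4\rho B_0^2B_1^2\,T(T-1).$$

*In particular, for $\eta=T^{-1/2}$ and $\rho=T^{-3/2}$,*

$$R_T(\mathbf w_*)\le(B_1^2+B_2^2+4B_0^2B_1^2)\,T^{1/2}.$$

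**Proof** Fix a view and omit its superscript. The gradient of the quadratic in (3) vanishes at its minimizer, so

$$\mathbf w_t-\eta\mathbf g_t=\mathbf w_{t+1}+\eta\mathbf e_t,\qquad\text{where}\quad \mathbf e_t=\rho\big(\langle\mathbf w_{t+1},\mathbf x_t\rangle-c_t\big)\mathbf x_t. \tag{4}$$

The factor in parentheses is a signed sum of $2t+2$ inner products of a classifier with an instance, of which $2t$ come from $\alpha_t$. Hence $\|\mathbf e_t\|\le(2t+2)\rho B_0^2B_1$.

Put $\mathbf d_t=\mathbf w_t-\mathbf w_*$, so that $\|\mathbf d_0\|\le B_1$ and $\|\mathbf d_t\|\le2B_1$. Subtract $\mathbf w_*$ from both sides of (4) and square:

$$\|\mathbf d_t\|^2-2\eta\langle\mathbf g_t,\mathbf d_t\rangle+\eta^2\|\mathbf g_t\|^2=\|\mathbf d_{t+1}+\eta\mathbf e_t\|^2\ge\|\mathbf d_{t+1}\|^2-4\eta B_1\|\mathbf e_t\|.$$

Sum over $t$, using in the last round only that the left side is nonnegative. Since $\sum_{t=0}^{T-2}(2t+2)=T(T-1)$, we get

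$$2\eta\sum_{t=0}^{T-1}\langle\mathbf g_t,\mathbf d_t\rangle\le B_1^2+\eta^2TB_2^2+4\eta\rho B_0^2B_1^2\,T(T-1).$$

By convexity, $f_t(\mathbf w_t)-f_t(\mathbf w_*)\le\langle\mathbf g_t,\mathbf d_t\rangle$. Divide by $2\eta$ and add the two views. ■

## 6. Study of the Constants

This section shows that nothing valid is lost in passing from (1) to (2). Throughout, $\eta=T^{-1/2}$ and $\rho=T^{-3/2}$. Both views are one-dimensional, with $x_t^1=x_t^2=b>0$, so (4) becomes

$$w_{t+1}^i=\frac{w_t^i-\eta g_t^i+\eta\rho b\,c_t^i}{1+\eta\rho b^2}. \tag{5}$$

In both examples the comparator is the unconstrained minimizer of the total objective and lies in $\mathcal R$. It is therefore the comparator of the original theorem.

### 6.1. A Counterexample to the Printed Bound

**Proposition 2** *The regret can exceed (1) under Assumptions 1–3, even for the hinge loss and a single repeated example.*

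**Proof** Take $T=100$, $b=1/10$, $y_t=1$ and $\lambda=10^{-4}$. Then $\eta=10^{-1}$, $\rho=10^{-3}$, and every objective equals

$$f(w)=\max\{0,1-w/10\}+10^{-4}w^2.$$

Its minimum is $f(10)=0.01$, and $\mathbf w_*=(10,10)\in\mathcal R$.

We show that $|w_t^i|\le t/50$ for $0\le t\le100$, by induction in the order in which the weights are computed. When $w_{t+1}^i$ is computed, all earlier weights have absolute value at most $2$. Thus $|g_t^i|\le0.11$ and $|c_t^i|\le(2t+1)/5\le40$. By (5),

$$|w_{t+1}^i|\le t/50+0.011+0.0004<(t+1)/50.$$

Assumptions 1–3 therefore hold with $B_0=1/10$, $B_1=10$ and $B_2=1$. Also $f(w_t^i)\ge0.8$, so

$$R_T(\mathbf w_*)\ge200\,(0.8-0.01)=158.$$

The value of (1) is $(10+1+4)\cdot10+0.4=150.4$. ■

The example does not depend on how the original indexing or closed form is read. The same estimates apply to a sum over $t=1,\dots,T$. With the misprinted closed form, the new weight is the numerator of (5) minus $\beta_t^iw_t^i$. Here $|\beta_t^iw_t^i|\le4\cdot10^{-5}$, so the induction still holds.

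### 6.2. Optimality of the Correction

**Proposition 3** *Let $B_1,B_2>0$ and $C<B_1^2+B_2^2$. There exist $T$, $B_0$, $\lambda>0$, a convex loss and a sample such that Assumptions 1–3 hold for the best pair $\mathbf w_*\in\mathcal R$, and*

$$R_T(\mathbf w_*)>(C+4B_0^2B_1^2)\,T^{1/2}+4B_0B_1^2/T. \tag{6}$$

**Proof** Choose $0<G<B_2$ with $B_1^2+G^2>C$. Let $k$ be the largest integer of the same parity as $T$ such that $\eta Gk<B_1$. Then $0<B_1-\eta Gk\le2\eta G$. Fix $T$ so large that $1\le k\le T$ and $B_1^2+G^2-4G^2/T>C$.

Let the labels consist of $(T-k)/2$ pairs $(+1,-1)$, followed by $k$ labels $+1$. Their partial sums $S_t=\sum_{s<t}y_s$ lie in $[0,k]$, and $S_T=k$. Set $B_0=\lambda=b$ and $\ell(z,y)=G\max\{0,B_1-yz/b\}$, so that

$$f_t^i(w)=G\max\{0,B_1-y_tw\}+bw^2.$$

On $[-B_1,B_1]$, the total objective of one view is $G(TB_1-kw)+Tbw^2$, which is decreasing when $b$ is small. To the right of $B_1$ the total objective is increasing. By convexity its minimizer is $B_1$, so $\mathbf w_*=(B_1,B_1)\in\mathcal R$.

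Now let $b\to0$. We claim that $w_t^i\to\eta GS_t$ for $0\le t\le T$. Each of these limits lies in $(-B_1,B_1)$. Thus convergence of the earlier weights gives $g_t^i\to-Gy_t$ and $c_t^i\to0$, and (5) then gives the claim for $w_{t+1}^i$. In particular, Assumptions 1–3 hold for small $b$.

Using $2y_tS_t=S_{t+1}^2-S_t^2-1$, we obtain

$$\begin{aligned}
\lim_{b\to0}R_T(\mathbf w_*)&=2G\sum_{t=0}^{T-1}y_t(B_1-\eta GS_t)=2GkB_1-\eta G^2(k^2-T)\\
&=\frac{B_1^2-(B_1-\eta Gk)^2}{\eta}+\eta TG^2\\
&\ge\big(B_1^2+G^2-4G^2/T\big)\,T^{1/2}>C\,T^{1/2}.
\end{aligned}$$

The right side of (6) tends to $C\,T^{1/2}$, so (6) holds for small $b$. ■

Consequently, for given $B_1,B_2>0$, the printed bound (1) holds for all convex losses, samples, $B_0$ and $T$ satisfying the assumptions if and only if

$$B_1^2+B_2^2\le B_1+B_2.$$

When this condition holds, for instance when $B_1,B_2\le1$, Theorem 1 implies (1). When it fails, Proposition 3 with $C=B_1+B_2$ refutes (1).

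## 7. Conclusions

Each view of OPMV takes a gradient step with an error of size $O(\rho(t+1))$ in round $t$. Squaring this relation and summing proves the regret theorem of Zhu, Gao and Zhou, with two missing squares restored and the lower-order term removed. The restored constant $B_1^2+B_2^2$ is optimal. We make no such claim for the coupling constant $4B_0^2B_1^2$. As in the original theorem, boundedness of the iterates is assumed.
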